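# A direct comparison of scenario and nodal duality gaps on finite scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dentcheva and Römisch showed that scenario decomposition gives a lower bound at least as good as that of nodal decomposition for nonconvex multistage programs with finitely many scenarios, stagewise additive costs and linear dynamics. We prove their theorem by a single chain of inequalities. Each multiplier of the dynamic constraints is converted linearly into a nonanticipativity multiplier whose dual value is at least as large. The proof uses no duality theorem, conjugate functions or optimal solutions. It needs neither compactness, nor semicontinuity, nor a constraint qualification.

**Key words:** Multistage stochastic programming, Lagrangian relaxation, duality gap, scenario decomposition, nodal decomposition

**MSC:** 90C15, 90C11

## 1 Introduction

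In a multistage stochastic program, decisions $x_1,\dots,x_T$ are taken while information accumulates along a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. We study the following model on a finite probability space:

$$\min_x\ \mathbb E\Big[\sum_{t=1}^T f_t(x_t)\Big] \tag{1}$$

subject to, for $t=1,\dots,T$,

$$\sum_{\tau=1}^t A_{t,\tau}x_\tau\ge c_t, \tag{2}$$

$$x_t\in X_t, \tag{3}$$

$$x_t=\mathbb E[x_t\,|\,\mathcal F_t]. \tag{4}$$

The data $f_t$, $X_t$, $A_{t,\tau}$ and $c_t$ are random and known at stage $t$. The nonempty sets $X_t\subseteq\mathbb R^{q_t}$ and the real-valued functions $f_t$ are otherwise arbitrary, so integrality requirements are allowed.

Two Lagrangian relaxations are in common use. Dualizing the nonanticipativity condition (4) leaves one subproblem per scenario [2, 10]. Dualizing the dynamics (2) leaves one subproblem per node of the scenario tree [11]. The main theorem of Dentcheva and Römisch [4, Theorem 4.1] says that the first bound is never weaker than the second. Their proof identifies each dual value with the value of a convexified primal problem, using biconjugates and a duality theorem from [5, 7]. It then carries an optimal solution from one convex problem to the other.

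Daryalal, Bodur and Luedtke [3, Theorem 1] extend the comparison, for mixed-integer linear models, to multipliers restricted by suitably matched decision rules. They too begin with primal characterizations of both duals, and then take conditional expectations of an optimal solution. These are the two proofs known to us, and both rest on strong duality for the convexified problems.

We show that this step can be omitted. Averaging an *arbitrary* feasible point of the scenario subproblems compares the two Lagrange functions directly.

The ingredients have precedents. The averaging is that of [3], and the products of transposed constraint matrices with multipliers that we use appear in the hypotheses of the theorem there. The idea of pricing copy constraints by such products goes back to the comparison of Lagrangian decomposition with Lagrangian relaxation by Guignard and Kim [6]. For convex models, nonanticipativity multipliers are related to the multipliers of the other constraints in [9]. For dynamic programs, Brown and Smith [1] and Ye, Zhu and Zhou [12] improve a Lagrangian bound by turning it into a penalty on anticipation. They use gradient penalties in convex models and value function penalties, respectively. Our contribution is the short proof of the theorem of [4], which also dispenses with its regularity assumptions.

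Sections 2 and 3 fix notation and define the two duals. The whole proof is in Section 4.

## 2 Scenario and node formulations

Let $s=1,\dots,S$ be the scenarios, with probabilities $p_s>0$. A *node* is a pair $n=(t,C)$, where $C$ is an atom of $\mathcal F_t$. Its probability is $\pi_n=\sum_{s\in C}p_s$. The data of stage $t$ are constant on $C$, and we write $f_n$, $X_n$, $c_n$ for their values there.

A *process* is a family of vectors $z=(z_{s,t})$. Its average $\bar z$ is given by $\bar z_t=\mathbb E[z_t\,|\,\mathcal F_t]$, that is,

$$\bar z_{s,t}=\bar z_n:=\sum_{j\in C}\frac{p_j}{\pi_n}\,z_{j,t}\qquad\text{for } n=(t,C),\ s\in C. \tag{5}$$

The process is *nonanticipative* if $z=\bar z$. We identify nonanticipative processes with families $(z_n)$ indexed by the nodes. For processes $z,z'$ of matching dimensions and a scalar process $v$, put

$$\langle z,z'\rangle=\sum_{s,t}p_s\,z_{s,t}^\top z'_{s,t},\qquad F(v)=\sum_{s,t}p_s\,v_{s,t}.$$

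By (5),

$$F(\bar v)=\sum_n\pi_n\bar v_n=F(v). \tag{6}$$

We write (2) as $Ax\ge c$. The operator $A$ and its adjoint are

$$(Ax)_{s,t}=\sum_{\tau\le t}A_{t,\tau}(s)\,x_{s,\tau},\qquad (A^*\nu)_{s,\tau}=\sum_{t\ge\tau}A_{t,\tau}(s)^\top\nu_{s,t}.$$

If $x$ is nonanticipative, then so is $Ax$.

We write (4) as $Hx=0$. Here $H$ is any linear map into a finite-dimensional inner product space whose kernel is the set of nonanticipative decision processes. Both formulations in [4] are of this type:

$$Hx=x-\bar x, \tag{7}$$

$$(Hx)_{s,t}=x_{s,t}-x_{\alpha(s,t),t}. \tag{8}$$

In (8), which comes from [8], the map $\alpha(\cdot,t)$ permutes each atom of $\mathcal F_t$ cyclically. One equation per node is then redundant and may be kept or deleted.

As in [4], the costs are moved into the constraints by means of the sets

$$\mathcal X^d_n=\{(u,w):\ u\in X_n,\ f_n(u)\le w\}.$$

Let $\mathcal X^d=\prod_n\mathcal X_n^d$ and

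$$\mathcal X^{na}=\big\{(x,v):\ Ax\ge c,\ \ (x_{s,t},v_{s,t})\in\mathcal X_n^d\ \text{ for all } n=(t,C),\ s\in C\big\}.$$

The scenario formulation of (1)–(4) minimizes $F(v)$ over $\mathcal X^{na}$ subject to $Hx=0$. The node formulation minimizes $F(v)$ over $\mathcal X^d$ subject to $Ax\ge c$.

## 3 The two Lagrangian relaxations

### 3.1 Scenario decomposition

A multiplier $\mu$ for the constraint $Hx=0$ gives the Lagrange function and dual functional

$$L^{na}(x,v,\mu)=F(v)+\langle\mu,Hx\rangle,\qquad D^{na}(\mu)=\inf_{(x,v)\in\mathcal X^{na}}L^{na}(x,v,\mu).$$

The infimum over the empty set is $+\infty$.

### 3.2 Nodal decomposition

A *nodal multiplier* is a family $\nu=(\nu_n)\ge0$ indexed by the nodes and attached to the constraint $Ax\ge c$. For nonanticipative $(x,v)$, the Lagrange function is

$$L^d(x,v,\nu)=\sum_n\pi_n\big[v_n+\nu_n^\top\big(c_n-(Ax)_n\big)\big]=F(v)+\langle\nu,c-Ax\rangle.$$

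For fixed $\nu$ it is affine in the node variables. It can therefore be written as $\sum_n\ell_n(x_n,v_n)$ with affine functions $\ell_n$. Since $\mathcal X^d$ is a product of nonempty sets, the dual functional is

$$D^d(\nu)=\inf_{(x,v)\in\mathcal X^d}L^d(x,v,\nu)=\sum_n\ \inf_{\mathcal X_n^d}\ell_n. \tag{9}$$

These are the dual functionals of [4, Sections 3.1 and 3.2], where the nodal one is written out for dynamics linking only consecutive stages. Both are lower bounds for the optimal value of (1)–(4), because the terms added to $F$ are nonpositive at feasible points.

## 4 Scenario versus nodal decomposition

**Theorem 4.1** *Consider problem (1)–(4) with finitely many scenarios, as in Section 2. For every nodal multiplier $\nu\ge0$ there is a multiplier $\mu$ with $D^d(\nu)\le D^{na}(\mu)$. In formulation (7) one may take $\mu=A^*\nu$. Consequently, for every choice of $H$,*

$$\sup_{\nu\ge0}D^d(\nu)\ \le\ \sup_\mu D^{na}(\mu).$$

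**Proof:** Fix $\nu\ge0$. The linear functional $x\mapsto\langle\nu,A(x-\bar x)\rangle$ vanishes on $\ker H$. Since $(\ker H)^\perp=\operatorname{range}H^*$, there is a $\mu$ such that

$$\langle\mu,Hx\rangle=\langle\nu,A(x-\bar x)\rangle\qquad\text{for all }x. \tag{10}$$

In formulation (7), $\mu=A^*\nu$ satisfies this identity.

Let $(x,v)\in\mathcal X^{na}$. By (5), the point $(\bar x_n,\bar v_n)$ is a weighted average of points of $\mathcal X^d_n$. The value of the affine function $\ell_n$ at this point is therefore at least $\inf_{\mathcal X_n^d}\ell_n$. We sum over $n$ and use, in turn, (9), (6), the inequalities $\nu\ge0$ and $c\le Ax$, and (10):

$$
\begin{aligned}
D^d(\nu)&\le L^d(\bar x,\bar v,\nu)\\
&=F(v)+\langle\nu,c-A\bar x\rangle\\
&\le F(v)+\langle\nu,Ax-A\bar x\rangle\\
&=L^{na}(x,v,\mu).
\end{aligned} \tag{11}
$$

As $\mu$ does not depend on $(x,v)$, taking the infimum over $\mathcal X^{na}$ gives $D^d(\nu)\le D^{na}(\mu)$. $\square$

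This contains Theorem 4.1 of [4]. There the inequality between the suprema is stated for compact sets $X_t$ and lower semicontinuous costs, assuming that the convex hull of the feasible set has nonempty relative interior.

The rest of this section is not needed for the theorem. Because the comparison holds for each multiplier separately, it also applies to restricted duals.

**Corollary 4.2** *In the setting of Theorem 4.1, use formulation (7). Let $K$ be a set of nodal multipliers, and let $M$ be a set of nonanticipativity multipliers with $A^*K\subseteq M$. Then*

$$\sup_{\nu\in K}D^d(\nu)\le\sup_{\mu\in M}D^{na}(\mu).$$

*The same holds when the dynamics are equations $Ax=c$ and the nodal multipliers have arbitrary sign.*

**Proof:** For $\nu\in K$ we have $D^d(\nu)\le D^{na}(A^*\nu)$ and $A^*\nu\in M$. The sign of $\nu$ was used only in the third line of (11), which is an equality if $Ax=c$. $\square$

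In [3, Theorem 1], the sets $K$ and $M$ are spanned by basis functions, each supported at one stage. The hypotheses there place the stage components of $A^*\nu$ among the basis functions of $M$ whenever $\nu$ is a basis function of $K$. Hence $A^*K\subseteq M$, and that theorem is a case of Corollary 4.2.

**Remark 4.3** The multiplier is explicit in formulation (8) as well. Put $g=A^*\nu$. For a node $n=(t,C)$, list $C=\{s_1,\dots,s_k\}$ so that $\alpha(s_i,t)=s_{i+1}$, with $s_{k+1}=s_1$. Set

$$\mu_{s_i,t}=\frac1{p_{s_i}}\sum_{j=1}^{i}p_{s_j}\,(g_{s_j,t}-\bar g_n).$$

Then $\mu_{s_k,t}=0$, so the redundant equation is not used. Summation by parts gives

$$\sum_{s\in C}p_s\,\mu_{s,t}^\top(Hx)_{s,t}=\sum_{s\in C}p_s\,(g_{s,t}-\bar g_n)^\top x_{s,t}=\sum_{s\in C}p_s\,g_{s,t}^\top(x_{s,t}-\bar x_n).$$

Adding over the nodes yields (10).

As noted in [4], the inequality between the two bounds can be strict. For an example, take $S=1$, $T=2$, $X_1=X_2=\{0,1\}$, $f_t(u)=u$, and the single dynamic constraint $x_1+x_2\ge\frac12$. Then $H=0$ and $D^{na}\equiv1$. On the other hand, $D^d(\nu)=\frac\nu2+2\min\{0,1-\nu\}$, whose maximum is $\frac12$.
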